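# SAMPLE-SIZE LIMITS FOR NONPARAMETRIC CLASSIFICATION UNDER GENERAL MONOTONE DIAGNOSTIC MODELS

Claude

*Autonomous unpublished manuscript*

The general nonparametric classification (GNPC) method is intended for small samples, and its original consistency theory is stated for any monotone diagnostic model with a complete Q-matrix. In this article, it is examined how small the sample can be, for any method, at that level of generality. The bounds concern the worst case over sufficiently long tests that are complete with a small fixed margin. The true attribute profiles of $N$ calibration examinees are given, and the number $K$ of attributes grows. If items may require all attributes and all profiles are equally likely, then a new examinee's whole profile can be estimated consistently exactly when $N/2^K\to\infty$. For a vanishing proportion of wrong attributes, $\log N/\sqrt K\to\infty$ is necessary and $\log N/(\sqrt K\log K)\to\infty$ is sufficient. If the attributes instead follow a known higher-order Rasch model with bounded difficulties and a fixed slope in $(0,1]$, then this proportion can be made to vanish exactly when $N/\log K\to\infty$. The attribute-wise statements follow from minimax bounds that match up to a factor of order $\log\log N$.

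Key words: cognitive diagnosis, Q-matrix, G-DINA model, monotonicity, general nonparametric classification method, higher-order model, minimax lower bound, sample size.

## 1. Introduction

Cognitive diagnosis describes an examinee by a profile of $K$ binary attributes. The $2^K$ profiles define proficiency classes, and a diagnostic classification model (DCM) specifies how each class responds to the items of a test. In general DCMs such as the G-DINA model (de la Torre, 2011), the required attributes of an item may interact arbitrarily. Usually, the only restriction is that mastering a further attribute never lowers the probability of success.

The nonparametric classification method (Chiu & Douglas, 2013; Wang & Douglas, 2015) and the GNPC method (Chiu, Sun, & Bian, 2018) were designed for samples too small for likelihood estimation. Chiu and Köhn (2019) presented a consistency theory of the GNPC method for general DCMs, assuming a complete Q-matrix and a consistent initial classification. Ma, de la Torre, and Xu (2023) observed that the fixed zero and one entries of the GNPC centroids call for further restrictions. They proved consistency of a modified method, given calibration data. Cui, Liu, and Xu (2025) removed the need for calibration. They hold $K$ fixed, require single-attribute items for every attribute, and assume that every class contains a fixed positive share of the sample. Gu and Xu (2023) allowed $K$ to grow for joint maximum likelihood estimation, also under conditions on single-attribute items and class frequencies.

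These results give sufficient conditions in which all classes are populated, so that $N\ge 2^K$. They leave open whether this is a limitation of the methods or of the problem. Monotonicity links the classes, and a better method might use it to recognize profiles that it has never seen.

In this article, the extent to which this is possible is determined. Tests are assumed to be monotone and complete with a margin $\gamma$. Profiles follow a higher-order Rasch model with bounded difficulties and slope $\lambda\in[0,1]$. The classification rule is given the Q-matrix, the population, and the true profiles of $N$ examinees. For small fixed $\gamma$ and sufficiently long tests, the worst-case answer depends on how accuracy is measured.

*Whole profiles.* Suppose that items may require all $K$ attributes and that all profiles are equally likely. If $K\to\infty$ and $N/2^K\to\kappa$, then the minimax probability of misclassification is asymptotically between $e^{-\kappa}$ and $(1+\kappa)e^{-\kappa}$ (Theorem 3). Asymptotically, no method can be guaranteed to recognize any positive share of the unseen profiles.

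*Single attributes.* Suppose that items require at most $r$ attributes, where $r$ is large and $N\le e^{cr}$ for a small constant $c$. Then the minimax proportion of wrong attributes has order

$$\min\left\{1,\ \frac{1}{\gamma\,(\lambda+r^{-1/2})\,\log(3+N/\log r)}\right\}$$

up to a factor of order at most $\log\log N$ (Theorems 1 and 2). At a fixed small error, independent attributes therefore require a sample exponential in $\sqrt r$. With any fixed positive slope, order $\log r$ examinees are necessary and sufficient.

Section 2 reviews the necessary concepts and related work on Boolean functions. Section 3 contains the proofs, and Section 4 discusses their scope.

## 2. Review of Key Concepts

### 2.1. Monotone Models and Completeness

For a profile $\alpha\in\{0,1\}^K$, let $|\alpha|$ be the number of mastered attributes. Profiles are ordered coordinatewise, and $d$ denotes Hamming distance. A test with $J$ binary items is described by

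$$S(\alpha)=(S_1(\alpha),\dots,S_J(\alpha)),\qquad S_j(\alpha)=P(Y_j=1\mid\alpha).$$

Row $j$ of the Q-matrix lists the attributes on which $S_j$ may depend. Every such function can be written as a saturated G-DINA item.

A test is complete if $S(\alpha)=S(\alpha')$ implies $\alpha=\alpha'$. Bounds that are uniform over tests need a quantitative version of this property. A test is called *complete with margin* $\gamma$ if

$$\|S(\alpha)-S(\alpha')\|^2\ \ge\ \gamma\,\frac JK\,d(\alpha,\alpha')\qquad\text{for all }\alpha,\alpha', \tag{1}$$

where the norm is Euclidean. Equality holds for a test with $J/K$ single-attribute items per attribute, each separating masters from nonmasters by $\sqrt\gamma$. Thus, Eq. 1 asks for the same separation as in such a test, without requiring single-attribute items.

### 2.2. The GNPC Method and Calibration

The GNPC method assigns an examinee to the class with the nearest estimated ideal response vector. The entries of this vector are class means computed from an initial classification, except that they are fixed at zero or one if the class masters none or all of the required attributes.

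The most favorable initial classification of the other examinees is the true one. Accordingly, a *rule* is any possibly randomized estimator $\hat\alpha$ of a new examinee's profile $\alpha$ that uses that examinee's responses $Y$ and a calibration sample $(\alpha_1,Y_1),\dots,(\alpha_N,Y_N)$. It may also use the Q-matrix, the margin, and the population distribution. A method that classifies $N+1$ examinees from their responses alone is a special case, for each examinee separately. Hence, the lower bounds below apply to the original and modified GNPC methods and to all likelihood methods.

### 2.3. Influence and Monotone Boolean Functions

For a Boolean function $f$ of independent bits, let $I_k$ be the probability that flipping bit $k$ changes $f$. The total influence is $I=\sum_k I_k$. For uniform bits, let $\hat f(A)$ be the coefficient of $\chi_A(\alpha)=\prod_{k\in A}(2\alpha_k-1)$ in $f$. If $f$ takes values in $\{0,1\}$, then $\sum_A|A|\hat f(A)^2=I/4$.

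The following result is Theorem 1.3 of Kelman, Kindler, Lifshitz, Minzer, and Safra (2020). There is an absolute constant $C$ such that, for every $\{0,1\}$-valued function of uniform bits and every positive integer $D$,

$$\sum_{|A|\le D}\hat f(A)^2\log\frac1{\hat f(A)^2}\ \le\ C\sum_{|A|\le D}|A|\log(|A|+1)\hat f(A)^2+CI. \tag{2}$$

Learning one monotone function of $r$ uniform bits to error $\varepsilon$ takes $\exp(\sqrt r/\varepsilon)$ examples, up to constant and logarithmic factors in the exponent, as long as $\varepsilon\ge r^{-1/2}$ (Bshouty & Tamon, 1996; Blais, Canonne, Oliveira, Servedio, & Tan, 2015; Black, 2024). Biau (2026) studied the estimation of monotone functions in terms of their influence.

These results do not settle the classification problem. A profile can be easy to identify even though some items cannot be learned. Conversely, ideal responses that are accurate on average need not yield a good nearest-centroid rule, because a few inaccurate centroids can attract many examinees.

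Several ideas from this literature are used below. The random sets in Lemma 4 are due to Talagrand (1996). Their use as addresses follows Chen, Waingarten, and Xie (2017), and their use on several consecutive windows follows Black (2024). The simulation of biased bits in Lemma 5 goes back to Bourgain, Kahn, Kalai, Katznelson, and Linial (1992). Dinur and Safra (2005) combined the formula of Russo (1981) with a structure theorem for functions of small influence, as is done in Lemma 6.

## 3. Minimax Theory of Proficiency-Class Estimation

The theory consists of seven lemmas, three theorems, and a corollary. The setting is specified by four assumptions.

- **A1** Examinees are independent, and an examinee's responses are independent given the profile.
- **A2** Each $S_j$ is nondecreasing and depends only on the attributes listed in row $j$ of the Q-matrix. Each row lists at most $r$ attributes, where $3\le r\le K$.
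- **A3** The test is complete with margin $\gamma\in(0,1]$.
- **A4** Profiles follow a higher-order model (de la Torre & Douglas, 2004). Given $\theta\sim\mathcal N(0,1)$, the attributes are independent with
$$P(\alpha_k=1\mid\theta)=p_k(\theta)=\frac1{1+e^{b_k-\lambda\theta}},\qquad 0\le\lambda\le1,\quad |b_k|\le1.$$

The case $\lambda=b_1=\dots=b_K=0$ is the *uniform population*. Any subset of the attributes again satisfies A4.

For a given population, define the attribute-wise and pattern-wise minimax risks

$$R_A=\inf_{\hat\alpha}\sup_{Q,S}\frac{E\,d(\hat\alpha,\alpha)}K,\qquad R_P=\inf_{\hat\alpha}\sup_{Q,S}P(\hat\alpha\ne\alpha).$$

The suprema are over tests of length $J$ that satisfy A2 and A3. Both risks are nonincreasing in $N$. Put

$$\sigma=\lambda+r^{-1/2},\qquad L=\log\left(3+\frac N{\log r}\right),\qquad \gamma_0=\frac1{1440}.$$

The quantity $\sigma$ measures how much examinees differ in the proportion of $r$ given attributes that they master. Logarithms are natural. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

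First, consider the lower bound for single attributes. Take a block of $r$ attributes, and write its profile as $\alpha=(z,x)$ with $z\in\{0,1\}^n$, $x\in\{0,1\}^h$, $h\ge1$, and $n+h=r$. A *scheme with $m$ strata* assigns to each $\alpha$ a stratum $g(\alpha)\in\{1,\dots,m\}$, an address $a(\alpha)$ from a fixed set of at most $2^r$ elements, and a vector $\Pi(\alpha)\in\{0,1\}^h$, subject to three conditions:

1. The function $g$ is nondecreasing.
2. If $\alpha\le\alpha'$ and $g(\alpha)=g(\alpha')$, then $a(\alpha)=a(\alpha')$ and $\Pi(\alpha)\le\Pi(\alpha')$.
3. If $g(\alpha)=g(\alpha')$ and $a(\alpha)=a(\alpha')$, then $d(\Pi(\alpha),\Pi(\alpha'))=d(x,x')$.

**Lemma 1.** *For every scheme and every $J\ge9mr$, there is a test of length $J$ on the $r$ attributes that is complete with margin*

$$\frac{\min\{m,\lfloor r/h\rfloor\}}{72m}.$$

*Its response probabilities lie in $[1/8,7/8]$ and are strictly increasing in every required attribute. Its Q-matrix depends only on $r,h,m,J$. Moreover, $S(\alpha)$ is a function of $(z,|x|,g(\alpha),a(\alpha),\Pi(\alpha))$, and this function is the same for all schemes with the given $r,h,m,J$ and address set.*

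*Proof.* A Hamming ball of radius $r$ in $\{0,1\}^{6r}$ has at most $(6e)^r<32^r$ points. Greedy selection therefore gives $2^r$ words at mutual distance at least $r$. Fix a distinct such word for each address.

Let $W(\alpha)$ be the concatenation of $r$ ones, the word of $a(\alpha)$, and $\lfloor r/h\rfloor$ copies of $\Pi(\alpha)$. Its length is at most $8r$. For each stratum $s$ and position $u$, define

$$f_{su}(\alpha)=\begin{cases}0&\text{if }g(\alpha)<s,\\ W_u(\alpha)&\text{if }g(\alpha)=s,\\ 1&\text{if }g(\alpha)>s.\end{cases}$$

Conditions 1 and 2 make $f_{su}$ nondecreasing. Include one item with response function

$$\frac18+\frac58f_{su}(\alpha)+\frac{|\alpha|}{8r}$$

for each $(s,u)$. Also include $m$ items with response function $1/4+z_k/2$ for each $k\le n$. This gives at most $9mr$ items.

Consider two profiles. If their strata differ, then at least $r$ of the functions $f_{su}$ differ, namely those of the higher stratum and the first $r$ positions. If their strata agree but their addresses differ, then the address words give at least $r$ differences. Otherwise, Condition 3 gives $\lfloor r/h\rfloor d(x,x')$ differences. Since $r\ge\lfloor r/h\rfloor d(x,x')$, in all cases at least

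$$m\,d(z,z')+\lfloor r/h\rfloor\,d(x,x')$$

response probabilities differ by $1/2$ or more.

Repeat the items cyclically until there are $J$ of them. Each occurs at least $J/(18mr)$ times, which gives the margin. The other claims are immediate from the construction. □

Lemma 1 turns any scheme into a monotone test that separates all pairs of profiles. The next lemma chooses a scheme that conceals which attribute is responsible for which response.

Suppose that $g$ and $a$ depend only on $z$, that $g$ is nondecreasing, and that comparable vectors in one stratum have the same address. The sets on which $(g,a)$ is constant are then called the cells of a *cell system*. For each cell, draw an independent uniform permutation of the $h$ coordinates. Let $\Pi(z,x)$ be $x$ rearranged by the permutation of the cell of $z$. Every realization is a scheme.

**Lemma 2.** *Assume A1 and A4, and construct a random test from a cell system by Lemma 1. Let $\nu$ be the number of calibration examinees in the cell of the new examinee, and let $\theta$ be the new examinee's ability. Then every rule satisfies*

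$$E\,d(\hat x,x)\ \ge\ \frac1{150}\,E\left[(h-2^\nu)_+\,\mathbf 1\{|\theta|\le1\}\right].$$

*This remains true in the presence of further attributes, and of further items that do not depend on $x$ and are chosen independently of the permutations.*

*Proof.* Condition on $\theta\in[-1,1]$, on $z$, on the calibration profiles, and on any further attributes and items. Group the $h$ coordinates by their values among the $\nu$ calibration examinees in the cell. There are at most $2^\nu$ groups, so at least $(h-2^\nu)_+/2$ disjoint pairs can be formed within groups.

Let $(k,k')$ be such a pair, let $\tau$ exchange these two coordinates, and let $\psi$ be the permutation of the cell. The map

$$(x,\psi)\mapsto(\tau x,\psi\circ\tau)$$

preserves $\Pi$ and $|x|$ for the new examinee. It also preserves $\Pi$ for every calibration examinee, because $\tau$ fixes the profiles of those in the cell. By Lemma 1, the distribution of the data is unchanged.

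The map matches configurations with $(x_k,x_{k'})=(1,0)$ bijectively to configurations with $(x_k,x_{k'})=(0,1)$. It preserves the other coordinates and the uniform law of $\psi$. In two matched configurations, the error probabilities for attribute $k$ sum to one. Hence, the conditional probability of $\hat x_k\ne x_k$ is at least

$$\min\{p_k(1-p_{k'}),\,p_{k'}(1-p_k)\}\ \ge\ (1+e^2)^{-2}>1/75.$$

Summing over the pairs and taking expectations completes the proof. □

Lemma 2 shows that an examinee's own cell must contain about $\log_2h$ calibration examinees. It remains to construct many rare cells.

**Lemma 3.** *Assume A4. For every $A\subseteq\{1,\dots,n\}$,*

$$P(z_k=1\text{ for all }k\in A,\ |z|\le0.9n)\le e^{-|A|/200}. \tag{3}$$

*For $n\ge2800$, there is an interval $\mathcal I\subseteq[0.1n,0.9n]$ of at most $3\sigma r$ integers such that $P(|\theta|\le1,\ |z|\in\mathcal I)\ge1/2$.*

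*Proof.* Condition on $\theta$. If $\lambda\theta\le4$, then every $p_k\le(1+e^{-5})^{-1}\le e^{-1/200}$. If $\lambda\theta>4$, then every $p_k>0.95$, and Hoeffding's (1963) inequality gives $P(|z|\le0.9n\mid\theta)\le e^{-n/200}$. This proves Eq. 3.

For $|\theta|\le1$, the mean $E(|z|\mid\theta)$ ranges over a subinterval of $[0.119n,0.881n]$ of length at most $\lambda n/2$. Let $\mathcal I$ consist of the integers within $\sqrt n$ of this subinterval. There are at most $\lambda n/2+2\sqrt n+1\le3\sigma r$ of them, and they lie in $[0.1n,0.9n]$. Chebyshev's inequality gives $P(|z|\in\mathcal I\mid\theta)\ge3/4$ for $|\theta|\le1$. Finally, $P(|\theta|\le1)>2/3$. □

**Lemma 4.** *Assume A4 and $n=\lceil r/2\rceil\ge2800$. Let $v\ge1$ and $7\le w\le n/20$ be integers. There are a cell system with $3v+2$ strata and a union $G$ of cells, each of probability at most $e^{-w/200}$, such that*

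$$P(|\theta|\le1,\ z\in G)\ \ge\ c\min\left\{1,\frac v{\sigma w}\right\}.$$

*Proof.* Put $u=\lfloor n/(20w)\rfloor\ge r/(80w)$. Cut $\mathcal I$ into at most $\lceil3\sigma r/(uv)\rceil$ runs of at most $uv$ consecutive integers. By Lemma 3, one run $\mathcal I'$ satisfies

$$P(|\theta|\le1,\ |z|\in\mathcal I')\ge c\min\{1,v/(\sigma w)\}. \tag{4}$$

Cut $\mathcal I'$ into at most $v$ windows of at most $u$ consecutive integers, numbered in increasing order.

Identify $z$ with the set of its mastered attributes. If $|z|=\ell$, then $z$ contains a uniformly drawn $w$-subset of $\{1,\dots,n\}$ with probability $\rho(\ell)=\binom\ell w/\binom nw$. For $\ell\in\mathcal I$,

$$\rho(\ell)\le0.9^w\le\frac12,\qquad \frac{\rho(\ell+1)}{\rho(\ell)}=1+\frac w{\ell+1-w}\le1+\frac{20w}n.$$

Thus, $\rho$ varies by a factor of at most $e$ within a window. For each window, draw $T=\lceil1/\min\rho\rceil$ independent uniform $w$-subsets, the minimum being taken over that window. Then $1\le T\rho(\ell)\le4$ throughout the window. A fixed $z$ with $|z|$ in the window contains exactly one of the $T$ sets with probability

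$$T\rho(1-\rho)^{T-1}\ge e^{-2T\rho}\ge e^{-8}.$$

Let $G$ be the set of all $z$ with $|z|\in\mathcal I'$ that contain exactly one set of their window. By Eq. 4, some realization of the sets gives $G$ the claimed probability. Fix this realization.

Assign stratum 1 if $|z|$ is below $\mathcal I'$, and stratum $3v+2$ if it is above. In window $i$, assign stratum $3i-1$, $3i$, or $3i+1$ according to whether $z$ contains none, exactly one, or at least two of the sets of that window. This defines a nondecreasing function $g$. The address of $z\in G$ is the unique set that it contains, and all other vectors have the empty set as their address.

Comparable vectors in one stratum then have the same address. By Eq. 3, each cell in $G$ has probability at most $e^{-w/200}$. □

**Theorem 1.** *There are absolute constants $c>0$ and $r_0$ with the following property. Assume A1–A4, $r\ge r_0$, $\gamma\le\gamma_0$, $J\ge K/\gamma$, and $N\le e^{cr}$. Then*

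$$R_A\ \ge\ c\min\left\{1,\frac1{\gamma\sigma L}\right\}.$$

*The bound already holds for tests that share one Q-matrix and whose response probabilities lie in $[1/8,7/8]$ and increase strictly in every required attribute.*

*Proof.* Put

$$h=\lfloor r/2\rfloor,\qquad v=\lfloor\gamma_0/\gamma\rfloor,\qquad m=3v+2\le\frac1{288\gamma},\qquad w=\lceil400L\rceil.$$

For large $r_0$ and small $c$, the conditions of Lemma 4 hold.

Form $\lfloor K/r\rfloor$ disjoint blocks of $r$ attributes. Give each block

$$J'=\left\lfloor\frac J{\lfloor K/r\rfloor+1}\right\rfloor\ge\frac{Jr}{4K}\ge9mr$$

items, constructed by Lemmas 4 and 1 with independent permutations. Each block has margin at least $1/(72m)\ge4\gamma$. It therefore contributes at least $4\gamma J'/r\ge\gamma J/K$ to the left side of Eq. 1 per differing attribute.

At least $J'$ items remain. Use them as single-attribute items $1/4+\alpha_k/2$, distributed as evenly as possible over the fewer than $r$ leftover attributes. Each such attribute contributes at least $J/(32K)\ge\gamma J/K$. If no attribute is left over, assign these items to $z_1$ of the first block. Every realization of the test satisfies A2 and A3.

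Fix a block. Given the new examinee's $\theta$ and $z\in G$, the expectation of $\nu$ is at most

$$Ne^{-w/200}\le e^{-L}\log r\le\tfrac13\log r.$$

By Markov's inequality, $2^\nu\le2^{\log r}\le h/2$ with conditional probability at least $2/3$. Lemmas 2 and 4 give

$$E\,d(\hat x,x)\ge c\,h\min\{1,v/(\sigma w)\}.$$

Sum over the blocks, and use $\lfloor K/r\rfloor h\ge K/6$, $v\ge\gamma_0/(2\gamma)$, and $w\le401L$. The largest risk over tests is at least the average risk over the random test. □

Theorem 1 holds for every $J\ge K/\gamma$. In the worst case, additional items cannot compensate for missing examinees.

Second, consider the upper bound. For integers $2\le D\le r$, put

$$B_D=\left(\min\{D,\,2er/D\}\right)^D.$$

**Lemma 5.** *Let $f:\{0,1\}^r\to\{0,1\}$ have total influence $I$ under a product distribution with probabilities $p_k\in(0,1)$. There is a polynomial $P=\sum_{|A|\le D}c_A\chi_A$ such that $\sum_A|c_A|\le B_D$ and $E(f-P)^2\le CI/D$.*

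*Proof.* One polynomial is constructed for each term in the minimum defining $B_D$.

Write $\xi_k=2\alpha_k-1$. Expanding the multilinear extension of $f$ around $E\xi$ gives

$$f=\sum_Af_A,\qquad f_A=\partial_Af(E\xi)\prod_{k\in A}(\xi_k-E\xi_k).$$

Each derivative is an average of iterated half-differences of $f$, so $|\partial_Af(E\xi)|\le1$. The terms $f_A$ are orthogonal, and

$$\sum_A|A|\,Ef_A^2=\sum_kp_k(1-p_k)I_k\le I/4.$$

Keeping the terms with $|A|\le D$ gives an error of at most $I/(4D)$. The absolute coefficients of the resulting polynomial sum to at most $2^D\sum_{i\le D}\binom ri\le(2er/D)^D$.

For the second construction, suppose initially that all $p_k$ are multiples of $2^{-t}$. Generate $\alpha_k=\mathbf 1\{U_k<p_k\}$, where $U_k$ has $t$ independent uniform binary digits. Flipping digit $i$ can change $\alpha_k$ only if the preceding digits agree with those of $p_k$, which has probability $2^{1-i}$. Hence, $f$, regarded as a function $F$ of all digits, has total influence at most $2I$.

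Keep the Fourier terms of $F$ with $|A|\le D$ and $|\hat F(A)|\ge D^{-D}$. By Parseval's identity, their absolute coefficients sum to at most $D^D$. By Eq. 2, the discarded squared coefficients sum to at most

$$\frac I{2D}+\frac{CI\log D}{2D\log D}\le\frac{CI}D.$$

Let $P$ be the conditional expectation of the retained sum given $\alpha$. By Jensen's inequality, the error does not increase. Given $\alpha$, the $U_k$ are independent. Thus, each retained character becomes a product of at most $D$ factors $s_k+s_k'\xi_k$ with values in $[-1,1]$, which implies $|s_k|+|s_k'|\le1$. Consequently, $P$ has degree at most $D$ and coefficient sum at most $D^D$.

The set of such polynomials is compact, and both the error and $I$ are continuous in the $p_k$. The claim therefore extends to all $p_k$. □

Put $M=\lceil D^2B_D^2\rceil$. Let $\mathcal F_D$ be the convex set of functions on $\{0,1\}^r$ of the form

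$$F(\alpha)=\sum_{|A|\le D}\sum_{\ell=0}^rc_{A\ell}\,\chi_A(\alpha)\,\mathbf 1\{|\alpha|\ge\ell\},\qquad\sum_{A,\ell}|c_{A\ell}|\le2MB_D. \tag{5}$$

These are interaction models of order $D$ whose coefficients may change with the number of mastered attributes.

**Lemma 6.** *Assume A4. For every nondecreasing $f:\{0,1\}^r\to[0,1]$, there is $F\in\mathcal F_D$ with $E(f-F)^2\le C/(\sigma D)$.*

*Proof.* The function $f$ is a convex combination of the nondecreasing functions $\mathbf 1\{f>t\}$. By convexity, it suffices to treat $\{0,1\}$-valued $f$.

Let $I_k(\theta)$ and $I(\theta)$ be the influences given $\theta$, and put $\mu(\theta)=E(f\mid\theta)$. Monotonicity and the Cauchy–Schwarz inequality give

$$V(\theta):=\sum_kp_k(1-p_k)I_k(\theta)=\operatorname{Cov}(f,|\alpha|\mid\theta)\le\sqrt r/4.$$

Differentiation gives Russo's formula $\mu'=\lambda V$. Since $p_k(1-p_k)\ge e^{-|\theta|-1}/4$, it follows that $I(\theta)\le4e^{|\theta|+1}V(\theta)$. Thus, $EI(\theta)\le C\sqrt r$. Because $e^{|\theta|}$ times the normal density is bounded, also $\lambda EI(\theta)\le C\int\mu'\le C$. Together, these bounds give

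$$EI(\theta)\le C/\sigma. \tag{6}$$

Divide the real line into intervals $\Theta_1,\dots,\Theta_M$ of probability $1/M$ each. Choose $\theta_i\in\Theta_i$ with $I(\theta_i)\le E(I(\theta)\mid\theta\in\Theta_i)$. Let $P_i$ be the polynomial of Lemma 5 at $\theta_i$, and let $\iota$ be the index of the interval containing $\theta$.

Generate $\alpha$ at ability $\theta$ and $\alpha'$ at ability $\theta_\iota$ by thresholding the same independent uniform variables. The two profiles are comparable. Since the oscillations of $\mu$ on the $M$ intervals sum to at most one,

$$E(f(\alpha)-f(\alpha'))^2=E|\mu(\theta)-\mu(\theta_\iota)|\le1/M.$$

Lemma 5 and Eq. 6 give

$$E(f(\alpha')-P_\iota(\alpha'))^2\le C/(\sigma D).$$

Let $p_0(\theta)=(1+e^{-\lambda\theta})^{-1}$. Because $|b_k|\le1$, the derivatives satisfy $p_k'\le e\,p_0'$. Given $\theta$, a character of degree at most $D$ therefore differs at $\alpha$ and $\alpha'$ with probability at most $eD|p_0(\theta)-p_0(\theta_\iota)|$. The Cauchy–Schwarz inequality and the same oscillation argument yield

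$$E(P_\iota(\alpha')-P_\iota(\alpha))^2\le4eDB_D^2/M\le4e/D.$$

Since $\sigma\le2$, the last three displays imply $E(f(\alpha)-P_\iota(\alpha))^2\le C/(\sigma D)$. By Jensen's inequality, the same bound holds for

$$F(\alpha)=E(P_\iota(\alpha)\mid\alpha)=\sum_{i=1}^MP(\theta\in\Theta_i\mid\alpha)\,P_i(\alpha).$$

It remains to show that $F\in\mathcal F_D$. The posterior density of $\theta$ is proportional to $e^{\lambda\theta|\alpha|}$ times a function of $\theta$ alone. Hence, for each $t$, $P(\theta\ge t\mid\alpha)$ is a nondecreasing function of $|\alpha|$. It is therefore a combination of the indicators $\mathbf 1\{|\alpha|\ge\ell\}$ with nonnegative weights of total at most one. Each $P(\theta\in\Theta_i\mid\alpha)$ is a difference of two such functions, which gives Eq. 5. □

Equation 6 explains the role of the population. A monotone item can be highly sensitive to individual attributes only where its success probability rises steeply with ability, and this probability can rise by at most one in total.

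**Lemma 7.** *Assume A1. Let $S'$ be a fixed test satisfying A3, and let $\hat\alpha$ minimize $\|Y-S'(\beta)\|$ over profiles $\beta$. If the true test is $S$, then*

$$\frac{E(d(\hat\alpha,\alpha)\mid\alpha)}K\le\frac{16\|S(\alpha)-S'(\alpha)\|^2}{\gamma J}+\exp\left(1-\frac{\gamma J}{8K}\right).$$

*Proof.* Put $b=\|S(\alpha)-S'(\alpha)\|$, $\Delta_\beta=\|S'(\beta)-S'(\alpha)\|$, and $y=e^{-\gamma J/(8K)}$. If $\Delta_{\hat\alpha}\le4b$, then Eq. 1 gives $d(\hat\alpha,\alpha)/K\le16b^2/(\gamma J)$.

If $\Delta_\beta>4b$, then $\hat\alpha=\beta$ implies

$$\langle Y-S(\alpha),\,S'(\beta)-S'(\alpha)\rangle\ge\Delta_\beta^2/2-b\Delta_\beta\ge\Delta_\beta^2/4.$$

By Hoeffding's inequality, this has probability at most $e^{-\Delta_\beta^2/8}\le y^{d(\alpha,\beta)}$. For $Z=d(\hat\alpha,\alpha)\mathbf 1\{\Delta_{\hat\alpha}>4b\}$, it follows that

$$Ee^Z\le1+\sum_{\beta\ne\alpha}(ey)^{d(\alpha,\beta)}=(1+ey)^K.$$

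Jensen's inequality gives $EZ\le eKy$. □

With $S'=S$, Lemma 7 shows that known response functions give an error exponentially small in $\gamma J/K$. For long tests, the error in Theorem 1 is thus entirely the cost of not knowing these functions.

**Theorem 2.** *Assume A1–A4 and $N\le2^r$. Put $\Lambda=1+\log\min\{L,r/L\}$. Then*

$$R_A\ \le\ \frac{C\Lambda}{\gamma\sigma L}+\exp\left(1-\frac{\gamma J}{8K}\right).$$

*Proof.* The assumptions imply $1\le L\le r$, so $\Lambda\ge1$. Put $D=\lfloor c_0L/\Lambda\rfloor$ for a small absolute constant $c_0$. If $D<2$, the claimed bound exceeds one for large $C$. Assume $D\ge2$, so that $D\ge c_0L/(2\Lambda)$.

If $L\le r/L$, then $\log B_D\le D\log D\le c_0L$. Otherwise, $2er/D\le4\Lambda e^\Lambda/c_0$, and hence $\log B_D\le c_0(2+\log(4/c_0))L$. For sufficiently small $c_0$, in both cases

$$D\le B_D\le e^{L/24},\qquad N/\log r=e^L-3\ge e^L/2. \tag{7}$$

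For each item, enlarge its set of required attributes to exactly $r$ attributes, and use $\mathcal F_D$ on this set. The rule has three steps.

1. For each $j$, let $\hat F_j$ minimize $\sum_{i=1}^N(Y_{ij}-F(\alpha_i))^2$ over $F\in\mathcal F_D$.
2. Let $\hat S$ minimize $\sum_j\|S_j'-\hat F_j\|_*^2$ over the tests $S'$ that satisfy A2 and A3 for the given Q-matrix. Here, $\|\cdot\|_*$ is the $L^2$ norm under the population.
3. Assign the new examinee to the class $\beta$ whose vector $\hat S(\beta)$ is nearest to $Y$.

The minima exist by compactness.

There are at most $(r+1)^{D+1}$ basis functions $\phi$ in Eq. 5. All products $\phi\phi'$ and $Y_j\phi$ lie in $[-1,1]$. By the maximal inequality for bounded independent variables, the expected largest deviation of their sample means from their expectations is at most $C\sqrt{D\log r/N}$.

Since $2MB_D\le4B_D^5$, the expected largest deviation of the sample mean of $F^2-2Y_jF$ over $F\in\mathcal F_D$ is at most

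$$CB_D^{10}\sqrt{D\log r/N}\ \le\ CB_D^{12}e^{-L/2}/D\ \le\ C/D,$$

where Eq. 7 was used. The expectation of $F^2-2Y_jF$ equals $\|F-S_j\|_*^2-\|S_j\|_*^2$. The definition of $\hat F_j$ and Lemma 6 therefore give

$$E\|\hat F_j-S_j\|_*^2\le C/(\sigma D).$$

The true test is a candidate in Step 2. By the triangle inequality,

$$E\sum_j\|\hat S_j-S_j\|_*^2\le4E\sum_j\|\hat F_j-S_j\|_*^2\le CJ/(\sigma D).$$

The new examinee is independent of $\hat S$. Apply Lemma 7 conditionally on the calibration sample, take expectations, and use $D\ge c_0L/(2\Lambda)$. □

For long tests, Theorems 1 and 2 differ by the factor $\Lambda\le1+\log L$, apart from constants. This factor is bounded both when $N=O(\log r)$ and when $N$ is exponential in $r$.

**Corollary.** *Assume A1–A4 with fixed $\gamma\le\gamma_0$. Let $r\to\infty$, $K\ge r$, and $J/K\to\infty$.*

*(a) If $\lambda>0$ is fixed, then $R_A\to0$ if and only if $N/\log r\to\infty$.*

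*(b) If $\lambda=0$, then $R_A\to0$ requires $\log N/\sqrt r\to\infty$, and it holds if $\log N/(\sqrt r\log r)\to\infty$.*

*Proof.* If either necessary condition fails, then along a subsequence $\sigma L$ is bounded and $N\le e^{cr}$. Theorem 1 bounds $R_A$ away from zero on that subsequence. For sufficiency, apply Theorem 2 with $\min\{N,2^r\}$ examinees. Use $\Lambda\le1+\log L$ in (a) and $\Lambda\le1+\log r$ in (b). □

Third, consider whole profiles, which are the object of the GNPC consistency theory.

**Theorem 3.** *Assume A1–A4 with $r=K$, fixed $\gamma\le\gamma_0$, and $J\ge K^3$. Let $K\to\infty$.*

*(a) There is an absolute constant $c>0$ such that, for every population in A4, $R_P\ge c$ whenever $K$ is large and $N\le e^{cK}$.*

*(b) For the uniform population, if $N/2^K\to\kappa\in[0,\infty]$, then*

$$e^{-\kappa}\le\liminf R_P\le\limsup R_P\le(1+\kappa)e^{-\kappa},$$

*where both bounds are zero for $\kappa=\infty$. In particular, $R_P\to0$ if and only if $N/2^K\to\infty$.*

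*(c) For the uniform population, if $e^{\delta K}\le N\le2^K$ with fixed $\delta>0$, then, for large $K$,*

$$c\sqrt K\le KR_A\le C_{\delta,\gamma}\sqrt K.$$

*Proof.* (a) Take $h=2$, $g(z)=|z|+1$, and $a(z)=z$. This is a cell system with $K-1$ strata, and Lemma 1 gives a margin of at least $1/144$. Each cell is a single vector $z$. If $|z|\in\mathcal I$, its probability is at most $e^{-(K-2)/2000}$ by Eq. 3. For small $c$ and large $K$, Lemma 3 thus gives $P(|\theta|\le1,\nu=0)\ge1/4$. Lemma 2 yields $E\,d(\hat x,x)\ge1/600$. Since $d(\hat x,x)\le2$, the claim follows.

(b) For $H>0$, call the profiles with $\big||\alpha|-K/2\big|\le H$ the *band*. Make each value of $|\alpha|$ in the band a separate stratum, and add one stratum below and one above. Then $m\le2H+3$. Take $h=\lfloor K/(2H+3)\rfloor$.

A *fiber* is a set of all profiles with given $z$ and $|x|$. For each fiber in the band, draw an independent uniform bijection $\psi$ of the fiber onto itself. In the band, put $a(\alpha)=\psi(\alpha)$ and $\Pi(\alpha)=0$. Outside it, put $a(\alpha)=0$ and $\Pi(\alpha)=x$.

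Distinct profiles with equal $|\alpha|$ are incomparable, so every realization is a scheme. Since $\lfloor K/h\rfloor\ge m$, Lemma 1 gives margin $1/72$. Within the band, $S(\alpha)$ is a fixed function of $\psi(\alpha)$.

Condition on the calibration profiles, and call a profile *unseen* if it is not among them. Consider two unseen profiles in one fiber of the band. Composing $\psi$ with their transposition preserves the law of $\psi$ and the response probabilities of all calibration examinees. It exchanges the response probabilities of the two profiles. Therefore,

$$\text{unseen profiles in one fiber of the band induce the same distribution of the data.} \tag{8}$$

Their probabilities of correct classification consequently sum to at most one in each fiber. There are $(h+1)2^{K-h}$ fibers. Bounding the probability outside the band by Hoeffding's inequality gives, for every rule,

$$P(\hat\alpha=\alpha)\le1-(1-2^{-K})^N+2e^{-2H^2/K}+(h+1)2^{-h}. \tag{9}$$

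The choice $H=K^{2/3}$ proves the lower bound.

For the upper bound, consider the classes $\beta$ with at least two calibration examinees. Let $Y_\beta'$ and $Y_\beta''$ be the responses of the first two. Choose the class minimizing

$$\tilde d(\beta)=\left\|Y-\frac{Y_\beta'+Y_\beta''}2\right\|^2-\frac{\|Y_\beta'-Y_\beta''\|^2}4=\langle Y-Y_\beta',\,Y-Y_\beta''\rangle,$$

and answer arbitrarily if there is no such class. This is a distance to a class mean, corrected for the sampling variance of that mean.

Condition on all profiles, and suppose that the true class $\alpha$ is among the candidates. For another candidate $\beta$, the difference $\tilde d(\beta)-\tilde d(\alpha)$ is a sum of $J$ independent terms in $[-1,1]$. Its expectation is $\|S(\alpha)-S(\beta)\|^2\ge\gamma Jd(\alpha,\beta)/K$. By Hoeffding's inequality and $J\ge K^3$, it is nonpositive with probability at most $e^{-\gamma^2Kd(\alpha,\beta)/2}$.

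Summing over $\beta$ gives at most $(1+e^{-\gamma^2K/2})^K-1$, which tends to zero. The probability that $\alpha$ is not a candidate tends to $(1+\kappa)e^{-\kappa}$. This proves the upper bound. The last statement in (b) follows by passing to subsequences.

(c) The upper bound follows from Theorem 2, because $\sigma=K^{-1/2}$ and $L\ge\delta K/2$ for large $K$.

For the lower bound, use the construction in (b) with $H=\sqrt K$. Then $h\ge\sqrt K/3$ for large $K$, and the band has probability at least $3/4$. Obtain $\alpha^*$ from $\alpha$ by reversing the order of the coordinates of $x$. This involution preserves fibers and the uniform population. Moreover, $E\,d(\alpha,\alpha^*)=\lfloor h/2\rfloor$ and $d(\alpha,\alpha^*)\le h$.

Given $\alpha$, both profiles are unseen with probability at least $(1-2^{1-K})^N\ge1/16$. If they also lie in the band, Eq. 8 and the triangle inequality show that their expected errors sum to at least $d(\alpha,\alpha^*)$. Hence,

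$$E\,d(\hat\alpha,\alpha)\ge\frac1{32}\left(\lfloor h/2\rfloor-\frac h4\right)\ge c\sqrt K.\qquad\square$$

Theorem 3 shows that, for the uniform population, the sample size needed to populate the classes cannot be reduced in order. Part (c) adds that the worst-case number of wrong attributes per examinee stays at order $\sqrt K$ from any exponential sample size up to $2^K$.

*Comment:* The argument for Eq. 9 also gives a bound for small $K$. Take $h=K$, let the band contain all profiles, and use its $K+1$ levels as strata. For $J\ge9K(K+1)$, the resulting tests have margin $1/(72(K+1))$. Under the uniform population, every rule identifies the whole profile with probability at most $(N+K+1)/2^K$ on one of these tests. With ten attributes and thirty correctly classified examinees, this is about 4%, however long the test is.

## 4. Discussion and Conclusion

In this article, the sample size needed for classification was bounded from both sides for monotone tests that are complete with a margin. For whole profiles under the uniform population, with no limit on the attributes per item, a variance-corrected class-mean rule already has the optimal order of sample size. For single attributes, monotonicity permits a large saving, whose size is governed by the heterogeneity of the population. Three points deserve a brief discussion.

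First, the lower bounds do not contradict results for fixed $K$. They limit how far the theory of Chiu and Köhn (2019) can be extended toward small samples. In the setting of Theorem 3(b), even the consistent initial estimator presupposed by that theory cannot exist uniformly over tests unless $N/2^K\to\infty$. Guarantees for smaller samples must use more than completeness and monotonicity, for example single-attribute items for all attributes or a small value of $r$.

Second, the bounds concern the worst case. The difficult tests have interactions of high order, and the constants, in particular $r_0$ and $\gamma_0$, have not been optimized. The upper bounds use correctly classified calibration examinees. The rule of Theorem 2 also uses the population and the margin, and it is not claimed to be computationally efficient.

Third, two gaps remain. It is not determined here whether the factor $\Lambda$ can be removed from Theorem 2, or where between $e^{-\kappa}$ and $(1+\kappa)e^{-\kappa}$ the pattern-wise risk lies. Neither gap affects the exact consistency criteria in part (a) of the Corollary and in Theorem 3(b).
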